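# Smooth Partial Lotteries under Budgets and Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial lottery is *smooth* if its selection probabilities are a Lipschitz function of the review scores. Goldberg, Fanti and Shah (2026) showed that when any $k$ of $n$ candidates may be selected, $L$-smoothness costs regret of order $k/L$. Real selections must also respect budgets and overlapping quotas. We determine the cost of smoothness under such constraints, up to a universal constant and for all parameter values. With $d$ arbitrary side constraints and $k\le n/2$, the minimax regret is
$$
\Theta\!\left(k\cdot\min\Big\{1,\ \frac{\sqrt{m\cdot\min\{m,\ln(n/k)\}}}{L}\Big\}\right),\qquad m=\min\{d,k\}.
$$
The upper bound does not depend on the coefficients of the constraints. In contrast, the natural extension of the Clipped Linear Lottery can lose a factor of order $\sqrt k$ under a single budget. Our mechanism, the *Random-Price Lottery*, draws a price for each constraint from a log-concave distribution and runs a simple lottery on the price-adjusted scores. We also find the minimax regret when every draw must belong to an arbitrary family of sets. Finally, if quotas may be missed by $\varepsilon k$, we show that $\sqrt d$ can be replaced by $1/\varepsilon$, up to logarithmic factors.

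## 1 Introduction

Funding agencies and conferences increasingly use lotteries to decide among candidates with similar reviews. One aim is to stop small differences in scores from deciding outcomes. Goldberg, Fanti and Shah (2026) observed that deployed lotteries do not achieve this, and proposed *smoothness* as a requirement: changing the scores by $\delta$ should change the selection probabilities by at most $L\delta$ in total. They proved that the Clipped Linear Lottery, which projects scaled scores onto the set of valid probability vectors, has nearly the smallest regret of any smooth rule.

In their model the only constraint is the number of winners. In practice, proposals request different amounts of money, and funders set targets by discipline, region and career stage. These constraints tie candidates together. Raising the probability of one expensive proposal forces changes for many cheap ones, and those changes may disturb a quota. The same authors meet this difficulty when they project onto a smaller polytope to enforce dominance constraints, and note that smoothness may be lost. We ask how much regret smoothness costs once there are constraints, and which mechanism attains that cost.

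Projection is not the answer. Under one budget constraint, its regret can exceed the optimum by a factor of order $\sqrt k$ (Section 5.1). Projection implicitly computes a single market-clearing price for each constraint, and one candidate can move that price enough to affect everyone else.

We therefore randomize the prices. The resulting *Random-Price Lottery* has the following properties.

- *Exact feasibility.* The selection probabilities satisfy all constraints, including equalities.
- *Independence of the coefficients.* The guarantees depend on the number of constraints, however unequal the costs or small the groups.
- *Monotonicity.* Raising a candidate's score never lowers that candidate's probability.
- *Free nested quotas.* Any matroid constraint, such as a hierarchy of quotas by field and subfield, can be imposed without counting toward $d$.

Our **primary contributions** are as follows. Throughout,
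$$
\ell=\ln(n/k),\qquad \kappa(m)=\sqrt{m\cdot\min\{m,\ell\}}.
$$

1. **The minimax regret under side constraints.** In the worst case, $d$ constraints multiply the regret of smooth selection by $\Theta(\kappa(\min\{d,k\}))$ (Theorem 1). This factor grows linearly up to $d=\ell$, then as $\sqrt{d\ell}$, and stops growing at $d=k$.

2. **Design and analysis of the Random-Price Lottery.** The mechanism attains this rate for $d\le k$ (Theorems 3 and 4). The main step uses Prékopa's theorem to bound how far the random prices move the selection probabilities.

3. **A matching lower bound.** An explicit construction shows that both the square root and the logarithm are necessary (Theorem 6). No such logarithm appears without constraints.

4. **Other notions of feasibility.** When every draw must lie in an arbitrary given family of sets, the factor is $\Theta(\kappa(k))$ (Theorem 8). When quotas may be missed by $\varepsilon k$ and the acceptance rate is constant, it is $\min\{\sqrt d,\sqrt k,1/\varepsilon\}$, up to a factor of $O(\sqrt{\ln(2d+1)})$ (Theorem 9).

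## 2 Related Work

**Smooth selection.** The closest work is Goldberg et al. (2026), whose definitions we use. Their rule appeared earlier as Rankmax (Kong et al., 2020). Epasto et al. (2020) study tradeoffs between approximation and Lipschitz constants for selecting one item, under several norms. These works do not treat general side constraints. Constant-stretch correlated sampling (Anari et al., 2026; Cesari and Colomboni, 2026) turns smooth marginals into stable random $k$-sets, and can be applied to our marginals.

**Lipschitz algorithms.** Kumabe and Yoshida (2023) introduced Lipschitz continuous algorithms for combinatorial optimization. Liu et al. (2024) treat packing programs by regularizing and rounding a linear program, with a Lipschitz constant that grows as the square root of the number of variables. For the fractional problem, our bound grows at most as $\sqrt{d\log n}$ (Section 4.1.2). Kumabe and Yoshida (2022) randomize the capacity of a single knapsack to bound the average effect of deleting an item.

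**Noisy prices.** Hsu et al. (2016) add noise to dual prices to solve convex programs under joint differential privacy. Their error depends on the scale of the coefficients, and general constraints hold only approximately. Our price distribution is the exponential mechanism (McSherry and Talwar, 2007) applied to a regularized dual. Its regret analysis is a form of the familiar "dimension times temperature" bound (Kalai and Vempala, 2006), and smoothing by a log-partition function also underlies the entropic barrier (Bubeck and Eldan, 2015). A privacy-style analysis of our mechanism gives a factor of $d$. The square root needs the additional argument in Section 4.1.1. Its linear analogue is the $\sqrt d$ bound on projection constants of Kadets and Snobar (1971).

**Constrained lotteries.** Lotteries with side constraints are studied in market design (Budish et al., 2013), sortition (Flanigan et al., 2021) and survey sampling (Deville and Tillé, 2004). These works concern choosing fair marginals or implementing given ones. We study how the marginals depend on scores.

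## 3 Problem Formulation

**Selection rules and constraints.** A funder selects $k$ of $n$ candidates. We assume $1\le k\le n/2$, since otherwise we can exchange the roles of acceptance and rejection. The possible vectors of marginal probabilities form the polytope
$$
\mathcal C_{n,k}=\Big\{x\in[0,1]^n:\ \textstyle\sum_i x_i=k\Big\}.
$$
We write $x(T)=\sum_{i\in T}x_i$.

**Definition 1 (Side constraints).** A system of $d$ side constraints consists of a matrix $A\in\mathbb R^{d\times n}$ and a closed convex set $K\subseteq\mathbb R^d$ such that
$$
P=\{x\in\mathcal C_{n,k}: Ax\in K\}
$$
is nonempty.

Column $i$ of $A$ lists the attributes of candidate $i$, such as cost or group membership. Taking $K$ to be a box gives lower and upper bounds on $d$ expected totals. Section 5.2 considers constraints that must hold on every draw.

**Smoothness and regret.** A rule maps utilities $u\in[0,1]^n$ to marginals $p(u)\in P$.

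**Definition 2 (Smoothness).** The rule is $L$-smooth if $\|p(u)-p(u')\|_1\le L\|u-u'\|_1$ for all $u,u'$.

The regret at $u$ is $\mathrm{OPT}(u)-\langle u,p(u)\rangle$, where $\mathrm{OPT}(u)=\max_{x\in P}\langle u,x\rangle$. Let $R(P,L)$ be the infimum of the worst-case regret over $L$-smooth rules. Let $R^*(n,k,d,L)$ be the supremum of $R(P,L)$ over systems of $d$ side constraints.

**From reviews to utilities.** Goldberg et al. (2026) measure smoothness with respect to a review matrix $X$, and assume that $u(X)$ is $D$-Lipschitz in the $\ell_1$ norm. Our upper bounds transfer to that model by composition, with $L/D$ in place of $L$. Our lower bounds transfer in the same way when utility is the mean of $r$ reviews and $D=1/r$: restrict the rule to matrices with constant rows.

## 4 Optimal Smooth Lottery Design under Constraints

**Theorem 1 (Minimax regret).** *There is a universal constant $c>0$ such that for all $1\le k\le n/2$, $d\ge1$ and $L>0$, with $\kappa=\kappa(\min\{d,k\})$,*
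$$
c\,k\min\{1,\kappa/L\}\ \le\ R^*(n,k,d,L)\ \le\ k\min\{1,5\kappa/L\}.
$$

Regret never exceeds $k$. The rest of the upper bound follows from Section 4.1 when $d\le k$, and from Section 4.2 when $d>k$. The lower bound is in Section 4.3. Full proofs appear in Appendix A.

### 4.1 The Random-Price Lottery

In this subsection we allow $P=\{x\in B:Ax\in K\}$, where $B\subseteq\mathcal C_{n,k}$ is the base polytope of any matroid of rank $k$. We also allow any $u\in\mathbb R^n$.

**Base lottery.** For a slope $\eta>0$, let $\Psi$ be one of
$$
\Psi_{\rm quad}(x)=\frac1{2\eta}\sum_i x_i^2,\qquad \Psi_{\rm ent}(x)=\frac1\eta\sum_i x_i\ln x_i .
$$
Define
$$
F(z)=\max_{x\in B}\{\langle z,x\rangle-\Psi(x)\},
$$
and let $\phi(z)=\nabla F(z)$ be the unique maximizer. For $B=\mathcal C_{n,k}$, the first choice gives the Clipped Linear Lottery $\phi_i(z)=\mathrm{clip}_{[0,1]}(\eta z_i+\tau)$. The second gives $\phi_i(z)=\min\{1,e^{\eta z_i+\tau}\}$. In both cases $\tau$ makes the probabilities sum to $k$.

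**Preprocessing.** We remove degeneracies in three steps, none of which changes $P$ or depends on $u$.

1. Replace $B$ by its smallest face containing $P$.
2. Multiply $A$ on the left by a matrix whose rows are an orthonormal basis of $\operatorname{span}\{A(x-x'):x,x'\in B\}$.
3. Replace $K$ by the image $AP$.

Now $A$ has $d'\le d$ rows, $AB$ has full dimension in $\mathbb R^{d'}$, and $K$ is compact. If $d'=0$, there are no prices to draw. Let $h(\lambda)=\max_{w\in K}\langle\lambda,w\rangle$.

> **Algorithm 1: Random-Price Lottery**
>
> **Input:** utilities $u$, preprocessed constraints $(B,A,K)$, smoothness $L$.
>
> 1. If $d\le\ell$, use $\Psi_{\rm quad}$ with $\eta=L/4$ and set $\beta=L/k$.
>    Otherwise use $\Psi_{\rm ent}$ with $\eta=L/(2+\tfrac12\sqrt{d/\ell})$ and set $\beta=d\eta/(k\ell)$.
> 2. Form the dual objective $V_u(\lambda)=F(u-A^\top\lambda)+h(\lambda)$.
> 3. Let the prices $\lambda\in\mathbb R^{d'}$ have density proportional to $e^{-\beta V_u(\lambda)}$.
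> 4. Set $p(u)=\mathbb E\,\phi(u-A^\top\lambda)$, and draw a basis $S$ with marginals $p(u)$.

One way to carry out the last step is to draw $\lambda$ once and run the base lottery on the scores $u-A^\top\lambda$. Computing $p(u)$ first allows a more balanced draw, as in part (iii) below.

**Proposition 2 (Basic properties).** *The density in Algorithm 1 is well defined, and:*

*(i) $p(u)\in P$.*

*(ii) $p$ is the gradient of a convex function. In particular, $p_i$ is nondecreasing in $u_i$.*

*(iii) The set $S$ can be drawn so that $|\langle a,\mathbf 1_S-p(u)\rangle|\le 2d\|a\|_\infty$ always holds, for every row $a$ of the original matrix $A$.*

#### 4.1.1 Smoothness

**Theorem 3 (Smoothness).** *The Random-Price Lottery is $L$-smooth.*

Write $x=\phi(u-A^\top\lambda)$, which is a random vector. Changing $u_i$ has two effects. At fixed prices it moves $x$ at rate at most $2\eta$. It also tilts the price distribution, which moves $p$ at rate
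$$
\beta\max_{s\in\{\pm1\}^n}\operatorname{Cov}\big(x_i,\langle s,x\rangle\big).
$$
The matrix $A$ does not appear in this expression. The trivial bound $|\langle s,x\rangle|\le k$ suffices when $d\le\ell$.

For larger $d$, we use Prékopa's theorem, which shows that $-\frac1\beta\ln\int e^{-\beta V_u}$ is convex in $u$. Its curvature is the average curvature of $F$ minus $\beta$ times the covariance of $x$. Convexity therefore forces $\operatorname{Var}\langle s,x\rangle\le k\eta/\beta$ for the entropic base lottery. The second effect then grows as $\sqrt\beta$ rather than $\beta$.

#### 4.1.2 Regret

**Theorem 4 (Regret).** *For every $u$, the regret of the Random-Price Lottery is at most*
$$
\frac kL\cdot\begin{cases}d+2,& d\le\ell,\\ 4\ell+\sqrt{d\ell},& d>\ell.\end{cases}
$$
*In both cases this is at most $5k\kappa(d)/L$.*

Randomizing the prices adds at most $d/\beta$ to the regret caused by the regularizer. Both this fact and exact feasibility follow from integration by parts.

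The theorem also applies to linear programs without a cardinality constraint. Consider $\max\{\langle w,x\rangle:x\in[0,1]^n,\ Ax\le b\}$ with $d$ rows and weights $w_i\ge w_{\min}>0$. Suppose the largest feasible value $k^*$ of $\|x\|_1$ is at least one. Put $k=\lceil k^*\rceil$ and add $n$ dummy candidates with zero weight and zero attributes. Since $\mathrm{OPT}\ge w_{\min}k/2$, we obtain a feasible $(1-\varepsilon)$-approximate solution with Lipschitz constant at most
$$
\frac{10\min\{d,\sqrt{d\ln(2n)}\}}{\varepsilon\, w_{\min}}.
$$

### 4.2 Arbitrarily Many Constraints

Beyond $d=k$, the cost stops growing and prices are not needed.

**Theorem 5 (Arbitrary feasible regions).** *For every nonempty compact convex $P\subseteq\mathcal C_{n,k}$,*
$$
R(P,L)\le\frac kL\min\big\{2k,\sqrt{k\ell/2}\big\}\le \frac{2k\kappa(k)}{L}.
$$

The first bound comes from adding uniform noise to the utilities, as in Kalai and Vempala (2005). The second combines the two regularizers. The quadratic term limits how far any one probability moves, and the entropy limits the total movement.

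### 4.3 Regret Lower Bound

**Theorem 6 (Lower bound).** *There is a universal $c>0$ such that for all $1\le k\le n/2$ and $d\ge1$, some system of at most $d$ linear equations satisfies, for every $L>0$,*
$$
R(P,L)\ge c\,k\min\{1,\kappa(\min\{d,k\})/L\}.
$$

The construction has groups of *leaders*, whose utilities vary, and groups of *followers*, whose utilities do not. The constraints link the two through an orthogonal matrix whose entries all have the same magnitude. Shifting probability within one pair of leader groups then requires a much larger total shift among the followers. A smooth rule must therefore respond weakly to the leaders' scores.

This alone gives a factor of $\sqrt d$. When $n/k$ is large, each follower can carry about $\log_2(n/k)$ independent binary attributes. Several copies of the construction can then share the same followers, which yields the logarithm.

## 5 Alternative Approaches to Constrained Selection

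### 5.1 Euclidean Projection

The direct extension of the Clipped Linear Lottery outputs the Euclidean projection of $\eta u$ onto $P$. No choice of slope makes it competitive.

**Proposition 7 (Projection fails under one budget).** *Let $k\ge3$ be odd and $n=2k$. There is a single budget constraint with positive costs under which every $L$-smooth projection rule has worst-case regret at least $\frac{k-1}{16}\min\{1,\sqrt k/L\}$.*

On this instance the Random-Price Lottery has regret at most $5k/L$. At $L=\sqrt k$, projection has regret $\Omega(k)$ and the Random-Price Lottery has regret $O(\sqrt k)$.

### 5.2 Feasibility on Every Draw

A funder may insist that the selected set always belongs to a given nonempty family $\mathcal F$ of $k$-sets. The attainable marginals are then $P_{\mathcal F}=\operatorname{conv}\{\mathbf 1_S:S\in\mathcal F\}$.

**Theorem 8 (Arbitrary families).** *For all $1\le k\le n/2$ and $L>0$, with universal implied constants,*
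$$
\max_{\mathcal F}R(P_{\mathcal F},L)=\Theta\big(k\min\{1,\kappa(k)/L\}\big).
$$

### 5.3 Approximate Quotas

A *quota* is a lower and an upper bound on $x(T)$ for a group $T$. Suppose the rule's marginals may miss each quota by $\varepsilon k$, while $\mathrm{OPT}$ still respects the quotas exactly. Let $R^\varepsilon(n,k,d,L)$ be the resulting minimax regret, in the worst case over feasible systems of at most $d$ quotas.

**Theorem 9 (Approximate quotas).** *There are universal constants $c,C>0$ such that for $1\le k\le n/2$, $d\ge1$, $L>0$ and $0<\varepsilon\le1$, with $m=\min\{d,k\}$,*
$$
c\,k\min\Big\{1,\frac{\min\{\sqrt m,1/\varepsilon\}}{L}\Big\}\ \le\ R^\varepsilon(n,k,d,L)\ \le\ \frac{Ck}{L}\min\Big\{\kappa(m),\ \frac{\ell^{3/2}\sqrt{\ln(2d+1)}}{\varepsilon}\Big\}.
$$

Thus the factor $\sqrt d$ already arises for ordinary quotas, and it persists under any tolerance $\varepsilon\le1/\sqrt d$. With a fixed tolerance, the dependence on the number of quotas drops to at most $\sqrt{\log d}$. The rule behind the upper bound penalizes violations deterministically and randomizes one number, the weight placed on the scores.

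## 6 Discussion

Smoothness is compatible with budgets and quotas. A constant number of constraints changes the optimal regret by only a constant factor, whatever their coefficients, and Theorem 1 gives the order of growth beyond that. Projection can miss this rate by a polynomial factor, while random prices attain it.

**Limitations.** Our bounds are worst-case over constraint systems, and a particular system may allow much lower regret. The guarantees for Algorithm 1 assume exact sampling or integration for a log-concave density in at most $d$ dimensions. We do not analyze finite precision, and we report no experiments. The Random-Price Lottery also need not produce tiers of automatic acceptance and rejection.

**Future work.** The bounds in Theorem 9 differ by logarithmic factors. A broader question is to characterize $R(P,L)$ for each individual region $P$. It would also be useful to handle constraints that themselves depend on the reviews, such as interval dominance.

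# Appendices

## A Proofs

### A.1 Standard Facts and the Base Lottery

We use the following published results.

**(F1) Prékopa (1973).** If $V(u,\lambda)$ is jointly convex and $\int e^{-V(u,\lambda)}d\lambda$ is finite and positive, then $-\ln\int e^{-V(u,\lambda)}d\lambda$ is convex in $u$.

**(F2) Base polytopes (see Murota, 2003).** Every face of a matroid base polytope $B$ is a matroid base polytope, and every edge is parallel to some $e_i-e_j$. If $x,x'\in B$ and $x'_j>x_j$, then there is an $l$ with $x'_l<x_l$ such that $x+t(e_j-e_l)$ and $x'-t(e_j-e_l)$ lie in $B$ for all small $t>0$.

**(F3) Šidák (1967).** The standard Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures.

**(F4) Talagrand (1996).** If $\nu$ has relative entropy $\mathsf H$ with respect to the standard Gaussian measure, then $Y\sim\nu$ can be coupled with a standard Gaussian $G$ so that $\mathbb E\|Y-G\|_2^2\le2\mathsf H$.

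**(F5) Co-coercivity (see Nesterov, 2018).** If $J$ is convex and twice differentiable on $\mathbb R^n$, with $v^\top\nabla^2J\,v\le\Gamma\|v\|_1^2$ everywhere, then
$$\langle\nabla J(x)-\nabla J(x'),x-x'\rangle\ge\|\nabla J(x)-\nabla J(x')\|_\infty^2/\Gamma.$$

**(F6) Goldberg et al. (2026, Section 4.2).** $R(\mathcal C_{n,k},L)$ is at least $k(1-k/n)^2/(2L)$ if $L\ge1-k/n$, and at least $k(1-k/n-L/2)$ otherwise. For $k\le n/2$ it is therefore at least $\frac k8\min\{1,1/L\}$.

On $\mathcal C_{n,k}$ the regularizers satisfy
$$
0\le\Psi_{\rm quad}\le \frac{k}{2\eta},\qquad -\frac{k\ell}\eta\le\Psi_{\rm ent}\le0. \tag{1}
$$
Say that $\Psi$ has *modulus* $\omega$ if $v^\top\nabla^2\Psi(x)v\ge\omega(v)$ for all $v$ and all $x$ in the relative interior of $\mathcal C_{n,k}$. Both regularizers have modulus $\|v\|_2^2/\eta$. By Cauchy–Schwarz, $\sum_iv_i^2/x_i\ge\|v\|_1^2/k$, so $\Psi_{\rm ent}$ also has modulus $\|v\|_1^2/(k\eta)$.

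Suppose $x$ maximizes $\langle z,\cdot\rangle-\Psi$ over a convex subset of $\mathcal C_{n,k}$. For every $x'$ in that subset, strong convexity gives
$$
\langle z,x'\rangle-\Psi(x')\le\langle z,x\rangle-\Psi(x)-\tfrac12\omega(x-x'). \tag{2}
$$
If $x'$ is the maximizer for $z'$, adding two such inequalities gives
$$
\langle z-z',x-x'\rangle\ge\omega(x-x'). \tag{3}
$$

**Lemma 10 (Base lottery).** *For either regularizer, $\|\phi(z)-\phi(z')\|_1\le2\eta\|z-z'\|_1$. For $\Psi_{\rm ent}$, in addition,*
$$
F(z+v)\le F(z)+\langle v,\phi(z)\rangle+\tfrac12k\eta\|v\|_\infty^2. \tag{4}
$$

*Proof.* The first claim is a standard substitutes argument. It suffices to take $z'=z+\delta e_i$ with $\delta>0$. Let $x=\phi(z)$ and $x'=\phi(z')$.

Suppose $x'_j>x_j$ for some $j\ne i$. Apply the exchange in (F2), with $v=e_j-e_l$ and small $t$. The sum of the two linear terms changes by $t\langle z-z',v\rangle=-t\delta v_i\ge0$. The sum of the two regularizers strictly decreases, because $\Psi$ is separable and strictly convex, and the two points move closer in coordinates $j$ and $l$. This contradicts optimality.

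Hence $x'_j\le x_j$ for all $j\neq i$, and so $\|x'-x\|_1=2(x'_i-x_i)$. By (3), $\delta(x_i'-x_i)\ge(x_i'-x_i)^2/\eta$. Thus $x'_i-x_i\le\eta\delta$.

For (4), inequality (2) gives
$$
F(z+v)\le F(z)+\langle v,\phi(z)\rangle+\max_{t\ge0}\Big\{t\|v\|_\infty-\frac{t^2}{2k\eta}\Big\}.\qquad∎
$$

### A.2 Basic Properties and Regret (Proposition 2 and Theorem 4)

**Integrability.** After preprocessing, the convex set $P$ lies in no proper face of $B$. It therefore contains a point $x^\circ$ in the relative interior of $B$. Then $Ax^\circ$ belongs to $K$ and to the interior of $AB$. For some $c_0>0$ and some finite $C_u$,
$$
V_u(\lambda)\ge\max_{x\in B}\langle\lambda,Ax^\circ-Ax\rangle-C_u\ge c_0\|\lambda\|_2-C_u .
$$
So $Z(u)=\int e^{-\beta V_u}d\lambda$ is finite. Write $\mathbb E_u$ for expectation under the density $e^{-\beta V_u}/Z(u)$.

**Integration by parts.** The function $V_u$ is Lipschitz in $\lambda$, and $e^{-\beta V_u}$ decays exponentially. Hence the gradient of $e^{-\beta V_u}$ and the divergence of $\lambda e^{-\beta V_u}$ both integrate to zero. That is,
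$$
\mathbb E_u\nabla V_u(\lambda)=0,\qquad \mathbb E_u\langle\lambda,\nabla V_u(\lambda)\rangle=d'/\beta. \tag{5}
$$
Let $x=\phi(u-A^\top\lambda)$. For almost every $\lambda$, the gradient $w=\nabla h(\lambda)$ exists, lies in $K$, and satisfies $h(\lambda)=\langle\lambda,w\rangle$. At these points $\nabla V_u=w-Ax$.

**Part (i).** By (5), $Ap(u)=\mathbb E_uw\in K$. Also $p(u)\in B$ by convexity.

**Part (ii).** Let $f(u)=-\frac1\beta\ln Z(u)$. Since $V_u(\lambda)$ is jointly convex, $f$ is convex by (F1). We have $|V_{u+v}-V_u|\le\|v\|_1$ uniformly in $\lambda$, so we may differentiate under the integral. This gives $\nabla f(u)=\mathbb E_ux=p(u)$.

**Part (iii).** We use the usual rounding through vertices, as in Deville and Tillé (2004). With the original $A$, draw a vertex $v$ of $\{x\in B:Ax=Ap(u)\}$ from a distribution with mean $p(u)$. This vertex lies on a face of $B$ of dimension at most $d$. By (F2), at most $2d$ coordinates are nonconstant on that face. Draw a vertex $\mathbf 1_S$ of the face with mean $v$. Then $\|\mathbf 1_S-v\|_1\le2d$ and $Av=Ap(u)$.

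**Regret.** Let $x^*\in P$ attain $\mathrm{OPT}(u)$. Since $h(\lambda)\ge\langle\lambda,Ax^*\rangle$,
$$
V_u(\lambda)\ge\mathrm{OPT}(u)-\Psi(x^*).
$$
On the other hand, almost everywhere,
$$
V_u(\lambda)=\langle u-A^\top\lambda,x\rangle-\Psi(x)+\langle\lambda,w\rangle=\langle u,x\rangle-\Psi(x)+\langle\lambda,\nabla V_u(\lambda)\rangle .
$$
Taking expectations and using (5),
$$
\mathrm{OPT}(u)-\langle u,p(u)\rangle\le\Psi(x^*)-\mathbb E_u\Psi(x)+d/\beta .
$$
Now apply (1). If $d\le\ell$, the right side is at most $k/(2\eta)+d/\beta=(d+2)k/L$. Otherwise it is at most $k\ell/\eta+d/\beta=2k\ell/\eta=(4\ell+\sqrt{d\ell})k/L$. ∎

### A.3 Smoothness (Theorem 3)

Fix $u$ and let $x=\phi(u-A^\top\lambda)$. Define
$$
\sigma^2=\max_{s\in\{\pm1\}^n}\operatorname{Var}_u\langle s,x\rangle .
$$

**Step 1: the variance.** Since $\|x\|_1=k$, we always have $\sigma\le k$.

For $\Psi_{\rm ent}$, fix $s\in\{\pm1\}^n$ and $t\in\mathbb R$. By (4), $V_{u+ts}\le V_u+t\langle s,x\rangle+k\eta t^2/2$. Therefore
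$$
\frac{Z(u+ts)}{Z(u)}\ge e^{-\beta k\eta t^2/2}\ \mathbb E_ue^{-\beta t\langle s,x\rangle}.
$$
Since $f$ is convex with gradient $p$, the left side is at most $e^{-\beta t\langle s,p(u)\rangle}$. Thus
$$
\mathbb E_ue^{-\beta t\langle s,x-p(u)\rangle}\le e^{\beta k\eta t^2/2}.
$$
Comparing second-order terms at $t=0$ gives $\sigma^2\le k\eta/\beta$.

**Step 2: the Lipschitz constant.** For any direction $v$,
$$
p(u+tv)-p(u)=\mathbb E_{u+tv}\big[\phi(u+tv-A^\top\lambda)-x\big]+\big(\mathbb E_{u+tv}\,x-\mathbb E_u\,x\big).
$$
By Lemma 10, the first term has norm at most $2\eta|t|\|v\|_1$. Differentiating the density shows that the second term equals $-t\beta\operatorname{Cov}_u(x,\langle v,x\rangle)+o(t)$.

Each $x_i$ lies in $[0,1]$, so $\langle v,x\rangle$ has standard deviation at most $\|v\|_1/2$. By Cauchy–Schwarz,
$$
\|\operatorname{Cov}_u(x,\langle v,x\rangle)\|_1=\max_{s\in\{\pm1\}^n}\operatorname{Cov}_u(\langle s,x\rangle,\langle v,x\rangle)\le\sigma\|v\|_1/2 .
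$$
It follows that
$$
\limsup_{t\to0}\frac{\|p(u+tv)-p(u)\|_1}{|t|}\le\big(2\eta+\beta\sigma/2\big)\|v\|_1 .
$$
If $d\le\ell$, the coefficient is at most $2\eta+\beta k/2=L$. Otherwise it is at most $2\eta+\frac12\sqrt{\beta k\eta}=\eta(2+\frac12\sqrt{d/\ell})=L$. The bound holds at every $u$, so $p$ is $L$-Lipschitz along every segment. ∎

### A.4 Arbitrary Feasible Regions (Theorem 5)

**First bound.** Let $\xi$ be uniform on $[0,\alpha]^n$, where $\alpha=2k/L$. Let $p(u)$ be the expected maximizer of $\langle u+\xi,\cdot\rangle$ over $P$. The maximizer is almost surely unique.

The laws of $u+\xi$ and $u'+\xi$ are within total variation distance $\|u-u'\|_1/\alpha$, and $P$ has $\ell_1$ diameter at most $2k$. So $p$ is $L$-smooth. Since $0\le\langle\xi,x\rangle\le\alpha k$ on $P$, the regret is at most $2k^2/L$.

**Second bound.** Let $p(u)$ maximize
$$
\langle u,x\rangle-\frac1{2\ell\eta}\sum_ix_i\ln x_i-\frac1{2\eta}\|x\|_2^2
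$$
over $P$. By (1), the regret is at most $k/\eta$. Put $v=p(u)-p(u')$. Moduli add, so (3) and the inequality of arithmetic and geometric means give
$$
\|u-u'\|_1\|v\|_\infty\ge\frac{\|v\|_1^2}{2k\ell\eta}+\frac{\|v\|_2^2}{\eta}\ge\frac{\|v\|_1\|v\|_\infty}{\eta\sqrt{k\ell/2}} .
$$
Taking $\eta=L/\sqrt{k\ell/2}$ makes $p$ $L$-smooth and gives the stated regret. ∎

### A.5 Lower Bounds (Theorems 6, 8 and 9)

**The matrix.** Let $H_4$ be a $4\times4$ Hadamard matrix with last row $a^\top$. Let $H_4'$ be the same matrix with that row negated. Then $H_4^\top H_4'=4I-2aa^\top$ has all entries $\pm2$.

For $b=4^j$ with $j\ge0$, let $H$ and $H'$ be the $j$-th tensor powers of $H_4$ and $H_4'$. Put $U=H^\top H'/b$. The matrix $U$ is orthogonal, its entries are $\pm1/\sqrt b$, and $HU=H'$.

**The candidates.** Take such a $b$ and an integer $q$ with $1\le q\le\log_2(n/k)$ and $N:=bq\le k/2$. Let $g=\lfloor k/(2N)\rfloor$, so that $k/4\le Ng\le k/2$. Form the following disjoint groups.

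- *Leaders.* For each $t\in[q]$ and $i\in[b]$, two groups $G^+_{t,i}$ and $G^-_{t,i}$ of $g$ candidates each.
- *Followers.* For each $j\in[b]$ and $\tau\in\{\pm1\}^q$, a group $E_{j,\tau}$ of $qg$ candidates.

These groups use $2Ng+2^qNg$ candidates. Since $n\ge2^qk\ge k+2^qNg$, at least $k-2Ng$ *spare* candidates remain.

Define linear maps $y_t,z_t:\mathbb R^n\to\mathbb R^b$ by
$$
y_{t,i}(x)=\frac{x(G^+_{t,i})-x(G^-_{t,i})}{g},\qquad z_{t,j}(x)=\frac1{qg}\sum_\tau\tau_t\,x(E_{j,\tau}).
$$
Let $\mathrm{err}(x)=\sum_t\|y_t(x)-Uz_t(x)\|_1$, and set
$$
P_0=\{x\in\mathcal C_{n,k}:\mathrm{err}(x)=0\},\qquad Q=\{x\in\mathcal C_{n,k}:\mathrm{err}(x)\le N/20\}.
$$
The set $P_0$ is defined by $N$ linear equations, and $Q\supseteq P_0$ is convex.

**The utilities.** Put $\gamma=q\sqrt b$ and $\delta=\min\{1/2,\gamma/(20L)\}$. For $s\in\{\pm1\}^{q\times b}$, let $u^s$ equal $\frac12\pm\delta s_{t,i}$ on $G^\pm_{t,i}$ and $\frac12$ elsewhere. For $x\in\mathcal C_{n,k}$,
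$$
\langle u^s,x\rangle=k/2+\delta g\,\langle s,y(x)\rangle. \tag{6}
$$
In what follows, $s$ is uniformly random.

**Lemma 11 (The benchmark).** *We have $\mathbb E\max_{x\in P_0}\langle s,y(x)\rangle\ge N/5$. If $g\ge40$, then also $\mathbb E\max_{x\in Q\cap\{0,1\}^n}\langle s,y(x)\rangle\ge7N/40$.*

*Proof.* Let $\Omega=\{y\in\mathbb R^b:\|y\|_\infty\le1,\ \|U^\top y\|_\infty\le1\}$.

We first show that any $y_1,\dots,y_q\in\Omega$ are realized by a point of $P_0$. Put $z_t=U^\top y_t$, and assign probabilities as follows.

- Each member of $G^\pm_{t,i}$ receives $(1\pm y_{t,i})/2$.
- Each member of $E_{j,\tau}$ receives $\prod_t\frac{1+\tau_tz_{t,j}}2$.
- Exactly $k-2Ng$ spare candidates receive $1$, and the other spare candidates receive $0$.

The leaders and the followers each have total mass $Ng$. This point $x$ lies in $\mathcal C_{n,k}$ and has $y_t(x)=y_t$ and $z_t(x)=z_t$.

Next, $3\Omega$ is an intersection of $2b$ symmetric slabs, each of Gaussian measure greater than $0.997$. By (F3), the Gaussian measure conditioned on $3\Omega$ has relative entropy at most $2b\ln(1/0.997)$. By (F4), there is a random $Y\in3\Omega$ coupled with a standard Gaussian $G$ so that $\mathbb E\|Y-G\|_2\le0.11\sqrt b$. Hence
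$$
\mathbb E\langle\operatorname{sign}G,Y\rangle\ge\mathbb E\|G\|_1-\sqrt b\;\mathbb E\|Y-G\|_2\ge\big(\sqrt{2/\pi}-0.11\big)b\ge3b/5 .
$$
Since $\operatorname{sign}G$ is uniform, $\mathbb E\max_{y\in\Omega}\langle s_t,y\rangle\ge b/5$. Summing over $t$ proves the first claim.

For the second claim, we round this point. From each pair $G^\pm_{t,i}$, select $g$ candidates so that $y_{t,i}$ changes by at most $1/g$. For each $j$, choose $qg$ sign vectors $\tau$ whose $t$-th coordinates have mean within $1/g$ of $z_{t,j}$, for every $t$. This can be done one coordinate at a time. For each chosen vector, select a distinct member of $E_{j,\tau}$. Keep the same spare candidates.

In the resulting $k$-set, each of $y_t$ and $Uz_t$ has moved by at most $\sqrt b/g$ in $\ell_2$, and hence by at most $b/g$ in $\ell_1$. So $\mathrm{err}\le2N/g\le N/20$, and $\langle s,y\rangle$ falls by at most $N/g\le N/40$. ∎

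**Lemma 12 (Smooth rules).** *Every $L$-smooth map $p:[0,1]^n\to Q$ satisfies $\mathbb E\langle s,y(p(u^s))\rangle\le3N/20$.*

*Proof.* The linear function $w_{t,i}(x)=(Uz_t(x))_i$ has coefficients of magnitude at most $1/(\gamma g)$. Flipping $s_{t,i}$ moves $u^s$ by $4g\delta$ in $\ell_1$. It therefore moves $w_{t,i}(p(u^s))$ by at most $4\delta L/\gamma$. Averaging over $s_{t,i}$ first,
$$
\mathbb E\big[s_{t,i}\,w_{t,i}(p(u^s))\big]\le2\delta L/\gamma\le1/10 .
$$
Sum over $(t,i)$ and use $\langle s,y-w\rangle\le\mathrm{err}\le N/20$. ∎

Combine (6) with the two lemmas. Against the benchmark $P_0$, every $L$-smooth map into $Q$ has worst-case regret at least
$$
\frac{\delta gN}{20}\ \ge\ \frac k{1600}\min\{1,\gamma/L\}. \tag{7}
$$
If $g\ge40$, half of this bound holds against the benchmark $Q\cap\{0,1\}^n$.

**Choice of parameters.** Given an integer $1\le m'\le k/2$, take $q=\min\{m',\lfloor\log_2(n/k)\rfloor\}$. Let $b$ be the largest power of four with $bq\le m'$. Then $m'/4<N\le m'$ and $q\ge\frac12\min\{m',\ell\}$, so
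$$
\gamma=\sqrt{Nq}\ge\kappa(m')/\sqrt8. \tag{8}
$$
We also use that $\kappa$ is increasing and that $\kappa(\alpha m)\ge\alpha\kappa(m)$ for $0<\alpha\le1$.

**Proof of Theorem 6.** If $k=1$, use no constraints and apply (F6). Otherwise take $m'=\min\{d,\lfloor k/2\rfloor\}\ge\min\{d,k\}/3$. The set $P_0$ uses at most $d$ equations, and (7) and (8) give the bound. ∎

**Proof of Theorem 8.** The upper bound is Theorem 5. If $k<80$, then $\kappa(k)<80$, and the lower bound follows from (F6). Otherwise take $m'=\lfloor k/80\rfloor$, so that $g\ge40$. Let $\mathcal F=\{S:\mathbf 1_S\in Q\}$. Since $P_{\mathcal F}\subseteq Q$, the integral version of (7) applies, and (8) finishes the proof. ∎

**Proof of the lower bound in Theorem 9.** If $d=1$, $k=1$ or $\varepsilon>1/240$, use a vacuous quota and (F6). Otherwise take $q=1$, and let $b$ be the largest power of four not exceeding $\min\{d-1,\ k/2,\ (240\varepsilon)^{-2}\}$. We drop the index $t$.

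Let $T_0$ be the set of all leaders and followers. For $i\in[b]$, the linear function $g\,(Hy(x)-H'z(x))_i$ has coefficients $\pm1$ on $T_0$ and zero elsewhere. It therefore equals $2x(T_i)-x(T_0)$ for some $T_i\subseteq T_0$. Impose the $b+1\le d$ quotas
$$
x(T_0)=2bg,\qquad x(T_i)=bg\quad(i\in[b]).
$$
The fractional points constructed in Lemma 11 meet these quotas exactly, so the benchmark bound still holds.

Suppose $x\in\mathcal C_{n,k}$ misses each quota by at most $\varepsilon k$. Then $\|H(y-Uz)\|_\infty\le3\varepsilon k/g$. Since $H/\sqrt b$ is orthogonal, $\|y-Uz\|_2\le3\varepsilon k/g$. Using $k\le4bg$,
$$
\mathrm{err}(x)\le3\varepsilon k\sqrt b/g\le12\,\varepsilon\, b^{3/2}\le b/20 .
$$
So every admissible rule maps into $Q$. Inequality (7) applies with $\gamma=\sqrt b$, which is at least a universal constant times $\min\{\sqrt d,\sqrt k,1/\varepsilon\}$. ∎

### A.6 Euclidean Projection (Proposition 7)

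Let $M=\sqrt{k-1}$ and $a=(M,-M,1,\dots,1,-1,\dots,-1)$, with $k-1$ entries equal to each of $1$ and $-1$. Give candidate $i$ the cost $a_i+2M>0$, and set the budget to $2Mk$. On $\mathcal C_{n,k}$ the constraint reads $\langle a,x\rangle\le0$. Note that $a\perp\mathbf 1$ and $\|a\|_2^2=4M^2$.

At $u=\frac12\mathbf 1$ the projection is $\frac12\mathbf 1$. At $u=\frac12\mathbf 1+t(e_1-e_2)$, for small $t>0$, the budget binds and the projection is
$$
\tfrac12\mathbf 1+\eta t\Big(e_1-e_2-\frac a{2M}\Big).
$$
The input has moved by $2t$ and the output by $\eta t(1+M)\ge\eta t\sqrt k$. Smoothness therefore forces $\eta\le2L/\sqrt k$.

Now let $v$ vanish on the first two coordinates and take the values $\pm1$ equally often within each of the other two classes. Then $v$ is orthogonal to both $\mathbf 1$ and $a$. Take $u=\frac12\mathbf 1+\delta v$ with $\delta=\min\{1/2,1/(4\eta)\}$. The projection is $\frac12\mathbf 1+\eta\delta v$, while $\frac12(\mathbf 1+v)$ is feasible. The regret is at least
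$$
2(k-1)\,\delta\,\big(\tfrac12-\eta\delta\big)\ge\frac{(k-1)\delta}2\ge\frac{k-1}{16}\min\{1,\sqrt k/L\}.\qquad∎
$$

### A.7 Upper Bound for Approximate Quotas (Theorem 9)

The bound involving $\kappa(m)$ follows from Theorem 1. We prove the other one.

Write the quotas as $\langle a_j,x\rangle\le c_j$ for $j\in[2d]$, with $\|a_j\|_\infty\le1$. Let $\mathrm{viol}(x)=\max\{0,\max_j(\langle a_j,x\rangle-c_j)\}$. Take $B=\mathcal C_{n,k}$ and $\Psi=\Psi_{\rm ent}$, with $\eta$ chosen at the end. Set
$$
\rho=\frac{k\ell}\eta,\qquad\Delta=\frac{\varepsilon k}3,\qquad\mu=\frac{\ln(2d+1)}\Delta,
$$
and define the penalty
$$
J(x)=\frac\rho{\Delta\mu}\ln\Big(1+\sum_je^{\mu(\langle a_j,x\rangle-c_j)}\Big).
$$
Then
$$
\frac\rho\Delta\,\mathrm{viol}(x)\le J(x)\le\frac\rho\Delta\,\mathrm{viol}(x)+\rho. \tag{9}
$$
The quantity $v^\top\nabla^2J\,v$ is $\rho\mu/\Delta$ times the variance of a random variable bounded by $\|v\|_1$. So (F5) applies with $\Gamma=\rho\mu/\Delta$.

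Let $\tilde F(z)=\max_{x\in B}\{\langle z,x\rangle-\Psi(x)-J(x)\}$, with maximizer $\tilde\phi(z)=\nabla\tilde F(z)$.

**Step 1: the penalized lottery is smooth.** Let $x=\tilde\phi(z)$ and $x'=\tilde\phi(z')$, and put $w=\nabla J(x)$ and $w'=\nabla J(x')$. First-order optimality gives $x=\phi(z-w)$ and $x'=\phi(z'-w')$. Let $\bar x=\phi(z'-w)$. By Lemma 10, $\|\bar x-x\|_1\le2\eta\|z-z'\|_1$. By (3) and (F5),
$$
\langle w-w',x'-\bar x\rangle\ge\frac{\|x'-\bar x\|_1^2}{k\eta},\qquad\langle w'-w,x'-x\rangle\ge\frac{\|w'-w\|_\infty^2}\Gamma .
$$
Adding these and using the inequality of arithmetic and geometric means,
$$
\|w'-w\|_\infty\|\bar x-x\|_1\ge\langle w'-w,\bar x-x\rangle\ge\frac{2\|x'-\bar x\|_1\|w'-w\|_\infty}{\sqrt{k\eta\Gamma}} .
$$
Thus $\|x'-\bar x\|_1\le\frac12\sqrt{k\eta\Gamma}\,\|\bar x-x\|_1$. This also holds when $w=w'$, since then $x'=\bar x$. So $\tilde\phi$ is Lipschitz in $\ell_1$ with constant
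$$
L_0=\eta\big(2+\sqrt{k\eta\Gamma}\big)=\eta\Big(2+\frac{3\sqrt{\ell\ln(2d+1)}}\varepsilon\Big).
$$

**Step 2: the rule.** Define $W_u(\theta)=\tilde F(\theta u)-\theta\,\mathrm{OPT}(u)$. Draw $\theta\in[0,1]$ with density $\pi\propto e^{-W_u/\rho}$. Put $x=\tilde\phi(\theta u)$ and $p(u)=\mathbb Ex$.

We have $W_u'=\langle u,x\rangle-\mathrm{OPT}(u)$, and hence $W_u=\theta W_u'-\Psi(x)-J(x)$. Evaluating the objective of $\tilde F$ at an optimal feasible point gives $W_u\ge-\rho$, by (1) and (9). Together with $-\Psi\le\rho$, this yields
$$
J(x)\le\theta W_u'+2\rho .
$$
Since $W_u'\pi=-\rho\pi'$, integration by parts gives $\mathbb E[\theta W_u']=\rho(1-\pi(1))$. Therefore
$$
\mathbb EJ(x)+\rho\,\pi(1)\le3\rho ,
$$
and both terms on the left are nonnegative. By (9) and convexity, $\mathrm{viol}(p(u))\le3\Delta=\varepsilon k$. The regret is
$$
-\mathbb EW_u'=\rho\big(\pi(1)-\pi(0)\big)\le3\rho .
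$$

**Step 3: smoothness.** Let $\delta=\|u-u'\|_1$. Then $|W_u-W_{u'}|\le2\delta$, so the two densities are within a factor $e^{4\delta/\rho}$ of each other. Since $\|x\|_1=k$ and $\theta\le1$,
$$
\|p(u)-p(u')\|_1\le L_0\delta+k\big(e^{4\delta/\rho}-1\big).
$$
Subdividing the segment from $u$ to $u'$ shows that $p$ is smooth with constant $L_0+4k/\rho=L_0+4\eta/\ell$. Choose $\eta$ to make this equal to $L$. The regret is then at most
$$
3\rho=\frac{3k}L\Big(2\ell+4+\frac{3\ell^{3/2}\sqrt{\ln(2d+1)}}\varepsilon\Big).
$$
Since $\ell\ge\ln2$ and $\varepsilon\le1$, the last term dominates up to a universal constant. ∎
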